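# Universal approximation without feedforward layers: a complete criterion for transformer-type architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when a deep network on $n$ tokens, built from an arbitrary family of locally Lipschitz layers and trainable linear maps across channels, has the universal approximation property (UAP). No token-wise nonlinearity is assumed. The UAP holds if and only if some layer is non-affine, the Jacobians of the layers generate all $n\times n$ matrices, almost no input is trapped in a proper subspace, and the layers have no linear symmetry beyond the prescribed one. A hidden width independent of $n$ and of the accuracy always suffices. The criterion rests on a Stone–Weierstrass theorem that reduces uniform approximation to the interpolation of two samples, and it also covers continuous symmetry groups. For kernel attention with any non-product kernel and a dense, connected sparse or causal mask, we identify the exact contribution of the feedforward layers: they add nonlinearity at positions whose whole context is one repeated token, and nothing else.

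## 1 Introduction

Transformers [2] alternate attention layers, which mix tokens, with feedforward layers, which act on each token separately. Their universal approximation property (UAP) was first proved by constructions for particular attention mechanisms [3, 4, 5]. Cheng, Lin, Shen and Li [1] replaced these constructions by one sufficient condition: the feedforward family is nonlinear and affine-invariant, and the mixing family distinguishes tokens. Their motivating question was how token-wise and token-mixing operations jointly produce expressive power.

In these results, the feedforward layers do the approximating, and attention only labels each token by its context. The theory therefore cannot say what attention contributes by itself. It also leaves a gap with the case of one token, where a nonlinear affine-invariant family is universal with no outside help [6]. This leads to the question: *which families of layers on $n$ tokens are universal, and what do feedforward layers add to them?*

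We study residual networks with layers
$$Z\longmapsto Z+u\,\varphi(AZ),\qquad Z\in\mathbb R^{w\times n}. \tag{1}$$
Here $A$ reads some channels, $u$ writes the result back, and $\varphi$ belongs to an arbitrary family. Attention heads, neurons and biases all have this form, and we treat them alike.

Without a token-wise nonlinearity, the usual proofs do not start. There is no evident way to quantize tokens or multiply features, and the hidden symmetries of the model need not be permutations. A model may even interpolate every finite dataset and still fail to be universal. Our contributions are as follows.

- We give a necessary and sufficient condition for the UAP under any finite symmetry group, and under compact groups when there are enough input channels (Theorem 1). No analyticity or particular form of the layers is assumed.
- We prove a Stone–Weierstrass theorem for such networks (Theorem 2). Under an explicit condition on Jacobians, a continuous target is uniformly approximable exactly when it can be matched on every pair of inputs.
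- We determine the uniform closure of attention-only transformers for all positive, locally Lipschitz, non-product kernels (Theorem 3). For causal models with a fixed start token, removing the feedforward layers does not change the closure.
- We apply the theory to sparse attention, linear attention, rotary embeddings and networks with Lie group symmetry (Corollaries 1–4).

Comparisons with earlier work follow the statements. Appendix A gives a fuller account, including the sources of the tools we use.

## 2 Problem formulation

Let $V=\mathbb R^n$. We read a sample $X\in\mathbb R^{d\times n}$ by rows, as $X=(x_1,\dots,x_d)\in V^d$. The rows are *channels*, and the columns $[X]_1,\dots,[X]_n$ are *tokens*. A linear map of $V$ acts on $X$ row by row. We write $\mathbf 1$ for the all-ones vector and $[n]=\{1,\dots,n\}$. The numbers $d,d'\ge1$ of input and output channels are fixed.

### 2.1 Transformer-type architectures

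A *mixer* is a locally Lipschitz map $\varphi:V^r\to V$. An *architecture* is a family $\Phi$ of mixers with a common $r\ge1$. The family may be infinite, and dummy arguments are allowed.

For example, a bias is the constant mixer $\mathbf 1$, and a neuron applies an activation entrywise to one channel. An attention head takes query, key and value channels as its arguments. A locally Lipschitz layer $\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ of [1] consists of $d$ mixers with $r=d$.

A *network of width $w$* is a map
$$X\longmapsto R\,(L_s\circ\cdots\circ L_1)(PX),\qquad P\in\mathbb R^{w\times d},\quad R\in\mathbb R^{d'\times w},$$
where each $L_i$ has the form (1) with $\varphi\in\Phi$, $A\in\mathbb R^{r\times w}$ and $u\in\mathbb R^w$. The depth $s$ is arbitrary. The linear maps act on channels only, so all interaction between tokens comes from $\Phi$.

The *terms* form the smallest linear space of maps $V^d\to V$ that contains each $X\mapsto x_j$, and contains $\varphi(a_1,\dots,a_r)$ whenever $\varphi\in\Phi$ and $a_1,\dots,a_r$ are terms. Every output row of a network is a term. This remains true with several heads per layer or without skip connections. Conversely, a small width is enough.

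**Proposition 1.** *Every $d'$-tuple of terms is a locally uniform limit of networks of width $w_0=d+\max(d',r+1)$.*

From now on, networks have width $w_0$. By Proposition 1, our negative results hold at every width. For $r=d'=d$, the width is $2d+1$.

### 2.2 Universal approximation under symmetry

Fix $1\le p<\infty$. A continuous map $F:V^d\to V^{d'}$ is *approximable* if, on every compact set $K$, it is an $L^p(K)$ limit of networks.

**Definition 1 ($G$-UAP).** Let $G\le \mathrm{GL}(V)$. An architecture has the *$G$-UAP* if every continuous $F$ satisfying $F(TX)=TF(X)$ for all $T\in G$ is approximable.

For $G\le S_n$, this is the notion of [1], except that we allow a linear embedding and readout. Other linear groups are needed even for ordinary sequence models, as Section 4.3 shows.

## 3 Main results

We first name two things that no network can change: the subspaces its channels cannot leave, and the linear maps it must commute with.

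**Definition 2 (Closed subspaces and symmetries).** A subspace $U\subseteq V$ is *closed* if $\varphi(U^r)\subseteq U$ for all $\varphi\in\Phi$. We write $U_X$ for the smallest closed subspace containing the rows of $X$. An *isomorphism* is a linear bijection $T:U\to U'$ between closed subspaces such that
$$\varphi(Ty)=T\varphi(y)\qquad(\varphi\in\Phi,\ y\in U^r).$$
The isomorphisms $V\to V$ form the *symmetry group* $\Gamma$.

By induction on terms,
$$U_X=\{a(X):a\text{ a term}\},\qquad a(TX)=Ta(X) \tag{2}$$
for every isomorphism $T$ defined on $U_X$.

The next definition measures how thoroughly the layers mix. Write $\partial_j$ for the derivative in the $j$-th argument. For a mixer, this is an $n\times n$ matrix, defined almost everywhere.

**Definition 3 (Jacobian algebra).** For a closed subspace $U$, let $E(U)$ be the smallest unital subalgebra of $\operatorname{End}(U)$ such that, for each $\varphi\in\Phi$ and each $j$,
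$$\partial_j(\varphi|_{U^r})(y)\in E(U)\quad\text{for almost every }y\in U^r.$$
We call $U$ *regular* if $E(U)=\operatorname{End}(U)$ and some mixer is not affine on $U^r$.

For $C^1$ mixers, $E(V)$ is simply the unital algebra generated by their Jacobian matrices.

**Theorem 1.** *Consider the following conditions.*

- **(C1) Nonlinearity.** *Some mixer is not affine.*
- **(C2) Mixing.** *$E(V)$ is the algebra of all $n\times n$ matrices.*
- **(C3) Spanning.** *$U_X=V$ for almost every $X\in V^d$.*
- **(C4) Symmetry.** *$\Gamma\subseteq G$.*

*(i) Let $G\le\mathrm{GL}(V)$ be finite, or let $G$ be compact and $d\ge n$. Then $\Phi$ has the $G$-UAP if and only if (C1)–(C4) hold.*

*(ii) Under (C1)–(C3), a continuous map is approximable if and only if it is $\Gamma$-equivariant. Here $\Gamma$ may be infinite or noncompact.*

By the real form of Burnside's theorem, (C2) can fail in only two ways. Either $E(V)$ has a nontrivial invariant subspace $I$, or it commutes with a matrix $J$ satisfying $J^2=-\mathrm{Id}$. In the first case, the output modulo $I$ depends only on the input modulo $I$, as with a causal mask. In the second case, every network is holomorphic with respect to $J$.

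Condition (C3) is automatic when $d\ge n$. For analytic mixers it needs to be checked at only one input, because the determinant of $n$ terms is analytic.

Each of the following examples violates exactly one condition, so none can be dropped.

- The family of all affine maps $V\to V$ violates (C1).
- On $V=\mathbb R^2=\mathbb C$, the map $z\mapsto z^2$ together with all constants violates (C2). Its terms are the complex polynomials. They interpolate every finite dataset, yet they are not universal.
- For $d<n-1$, the bias together with the mixers $(x,v)\mapsto x_i\,v$, where $x_i$ is the $i$-th entry of $x$ and $i\in[n]$, violates (C3).
- For $d\ge n\ge3$ and $G\le S_n$, linear attention violates (C4); see Corollary 3.

These obstructions are largely invisible in [1]. Given a bias and a non-affine neuron, the entrywise square is a limit of terms, by smoothing and taking second differences. Then (C1) and (C3) hold, $\Gamma$ consists of permutations, and $E(V)$ contains the diagonal matrices, which rules out $J$.

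Theorem 1 ignores sets of measure zero, such as sequences with repeated tokens. Our second result treats the uniform norm and allows $U_X$ to vary with $X$.

**Theorem 2.** *Let $K\subset V^d$ be compact, and suppose that $U_X$ is regular or zero for every $X\in K$. For a continuous $F:K\to V^{d'}$, the following are equivalent.*

*(a) $F$ is a uniform limit of networks on $K$.*

*(b) For all $X,Y\in K$, some tuple of terms agrees with $F$ at $X$ and $Y$.*

*(c) For every $X\in K$, the rows of $F(X)$ lie in $U_X$, and $F(TX)=TF(X)$ for every isomorphism $T$ defined on $U_X$ with $TX\in K$.*

The two-sample reduction of [1] concerns token distinguishability and uses analyticity. Theorem 2 reduces approximation itself to two samples.

The key step is to recover multiplication by scalar functions. Difference quotients show that limits of terms can be multiplied by Jacobians of mixers, and hence by any noncommutative polynomial in these Jacobians. We choose a *central polynomial*, whose value on any matrices of a given size is a multiple of the identity [16, 17]. This produces real scalar multipliers. They separate inputs that are not related by an isomorphism, so they can be used to glue local approximations.

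## 4 Applications to practical architectures

We use the kernel formulation of attention [1, 24]. Let $\kappa:\mathbb R^m\times\mathbb R^m\to(0,\infty)$ be locally Lipschitz. Let the *mask* assign to each $i$ a set $\mathcal N(i)\subseteq[n]$ containing $i$. For queries $Q\in V^m$, keys $Y\in V^m$ and values $v\in V$, put
$$\varphi(Q,Y,v)_i=\frac{\sum_{j\in\mathcal N(i)}\kappa([Q]_i,[Y]_j)\,v_j}{\sum_{j\in\mathcal N(i)}\kappa([Q]_i,[Y]_j)}. \tag{3}$$
An *attention-only network* is a network for $\Phi=\{\varphi,\mathbf 1\}$. It has one head per layer and width $d+\max(d',2m+2)$. A *full transformer* may also use arbitrary continuous token-wise maps, and may have any width.

### 4.1 Kernel-based attention

We call $\kappa$ a *product kernel* if $\kappa(q,y)=\alpha(q)\beta(y)$. Draw an arrow from $i$ to each $j\in\mathcal N(i)$. The mask is *rooted* if some position can be reached from every position. Dense, strongly connected and causal masks are all rooted. A pair $(X,i)$ is *flat* if $[X]_j=[X]_i$ for every $j$ reachable from $i$.

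**Theorem 3.** *Suppose that $\kappa$ is not a product kernel and the mask is rooted. A continuous map $F$ on a compact set $K\subset V^d$ is a uniform limit of attention-only networks if and only if*

1. *$F$ is a uniform limit of full transformers with the same kernel and mask, and*
2. *there is an affine map $\ell$ such that $[F(X)]_i=\ell([X]_i)$ for every flat pair $(X,i)$ with $X\in K$.*

*If the mask is causal and all sequences in $K$ have the same first token, then condition 2 follows from condition 1.*

**Corollary 1.** *Let the mask be dense and $n\ge2$. If $\kappa$ is not a product kernel, the locally uniform limits of attention-only networks are exactly the continuous $S_n$-equivariant maps that are affine on constant sequences. If $\kappa$ is a product kernel, the $S_n$-UAP fails.*

The softmax and RBF kernels are not product kernels. Neither is the Performer kernel [25] with at least two distinct features, nor, for $m\ge2$, the non-analytic kernel of [26]. On the other hand, the kernel $\exp(\omega^\top(q+y))$ proposed in [1] is a product kernel. It is universal with feedforward layers and not without them.

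### 4.2 Sparse attention

**Corollary 2.** *Let $n\ge2$, let the mask be strongly connected, and suppose that $\kappa$ is not a product kernel. Then (C1)–(C3) hold, and $\Gamma$ is the automorphism group $\operatorname{Aut}(\mathcal N)$ of the mask. In particular, attention-only networks have the $\operatorname{Aut}(\mathcal N)$-UAP.*

For a fixed mask, the conclusion of the sparse attention result in [1] thus holds without feedforward layers, analyticity or asymptotic conditions on the kernel. The price is the additional hidden channels and the bias.

### 4.3 Other attention mechanisms

Unnormalized linear attention is generated by $\varphi(q,y,v)=\langle y,v\rangle\,q$. With a rotary embedding [27] of frequency $\theta$, it is generated by the two mixers
$$\varphi^{\cos}(q,y,v)_i=q_i\sum_j\cos(\theta(i-j))\,y_jv_j,\qquad \varphi^{\sin}(q,y,v)_i=q_i\sum_j\sin(\theta(i-j))\,y_jv_j .$$
We include the bias in both cases, and no feedforward layers.

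**Corollary 3.** *(i) The locally uniform limits of linear attention networks are exactly the continuous maps equivariant under $\Gamma=\{T\in O(n):T\mathbf 1=\mathbf 1\}$.*

*(ii) If $0,\theta,\dots,n\theta$ are distinct modulo $2\pi$, every continuous map is a locally uniform limit of rotary linear attention networks.*

Part (i) agrees with the description of orthogonally equivariant maps by inner products [15]. Part (ii) shows that one rotary frequency removes this hidden symmetry completely.

### 4.4 Architectures with Lie group symmetry

Theorems 1 and 2 do not use the token structure of $V$. They therefore give a design rule: choose operations on a representation that satisfy (C1)–(C3), and the resulting network is universal for their symmetry group. No generators of the ring of invariants are needed. We illustrate this with the Lie bracket, which is used as a layer in [28].

**Corollary 4.** *Let $V$ be a real simple Lie algebra, let $\Phi$ consist of the bracket alone, and let $d\ge2$. Every continuous $\operatorname{Aut}(V)$-equivariant map is approximable if and only if $V$ is not a complex Lie algebra regarded as real.*

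Thus the bracket alone is universal for $\mathfrak{sl}_k(\mathbb R)$, for $\mathfrak{su}(k)$ and for the real forms of the exceptional Lie algebras. It is not universal for the Lorentz algebra $\mathfrak{so}(3,1)\cong\mathfrak{sl}_2(\mathbb C)$.

## 5 Conclusion

We have characterized universality for networks built from arbitrary locally Lipschitz layers and trainable channel maps. Four conditions are necessary and sufficient, and none requires a token-wise nonlinearity. For attention with a non-product kernel and a rooted mask, feedforward layers enlarge the uniform closure only through the values at flat positions.

The results have limitations. We use $w_0$ hidden channels, whereas [1] works with exactly $d$. We do not bound the depth or the weights, so feedforward layers may still matter greatly for efficiency. Normalization applied to the whole hidden state at every layer is not of the form (1). Finally, when $E(V)$ is reducible, Theorem 1 rules out the UAP but does not describe the closure. Theorem 3 does so for causal kernel attention, and the general case remains open.

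## A Detailed related works

**Approximation results for transformers.** The theorems of [1, 3, 4, 5] use feedforward layers, as do the closure theorem across context lengths in [11] and the rates in [12]. Hu et al. [7] prove approximation by softmax attention supplemented with linear transformations. Huben and Morris [9] simulate neurons by attention heads, using an extra token and specially chosen masks. Marcotte and Bruna [8] prove universal interpolation for residual self-attention, and Agrachev and Letrouit [10] prove it for generic equivariant layers. Theorem 1 instead decides approximation for any given family. Theorem 3 gives an exact closure with the mask and the tokens left unchanged.

**General activations.** For $n=1$ with a bias, Theorem 1 reduces to the known principle that a non-affine activation suffices in deep networks [6, 13]. Holomorphy is a known obstruction for complex-valued networks [14]. Register constructions for narrow networks appear in [13]. Our proof of Proposition 1 borrows from [20] the idea of computing in occupied registers and restoring them afterwards.

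**Algebraic and analytic tools.** Conditions (C1), (C3), (C4) and the irreducibility part of (C2) have counterparts in the completeness theory of finite algebras [21, 22]. For finite $K$, Theorem 2 is a form of the classical interpolation theorems of that theory. The new step is from interpolation to approximation, which the complex polynomial example shows to be false in general. Central polynomials are due to Formanek and Razmyslov [16, 17]. Using them to produce scalars is standard in the Artin–Procesi theorem and in the study of simple algebras [17, 18]. Stone–Weierstrass theorems for operator fields, such as [23], assume closure under adjoints, which is not available here. Lemma 4 is a variant of the Bishop–Machado theorem, and its proof follows Ransford [19].

## B Proof of Proposition 1 and Theorems 1 and 2

### B.1 Proof of Proposition 1

Write the hidden state as $(X,y_1,\dots,y_k)$ with $k=\max(d',r+1)$. Let $\mathcal S$ be the closure, under locally uniform convergence, of the finite compositions of layers (1) and invertible channel maps $Z\mapsto MZ$. Composition is continuous in this topology, so $\mathcal S$ is closed under composition.

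Call a term $a$ *available* if, for all $j\in[k]$ and $t\in\mathbb R$, the map that adds $t\,a(X)$ to $y_j$ and changes nothing else lies in $\mathcal S$. Available terms form a linear space containing the rows of $X$.

Let $a_1,\dots,a_r$ be available and let $\varphi\in\Phi$. Given $j$, choose distinct indices $j_1,\dots,j_r\ne j$, and perform the following steps.

1. Multiply each $y_{j_l}$ by $\varepsilon>0$, then add $a_l(X)$ to it.
2. Add $t\,\varphi(y_{j_1},\dots,y_{j_r})$ to $y_j$.
3. Subtract $a_l(X)$ from each $y_{j_l}$, then divide it by $\varepsilon$.

The composition lies in $\mathcal S$. Its only effect is to add
$$t\,\varphi\big(a_1(X)+\varepsilon y_{j_1},\dots,a_r(X)+\varepsilon y_{j_r}\big)$$
to $y_j$. Letting $\varepsilon\to0$ shows that $\varphi(a_1,\dots,a_r)$ is available. Hence every term is available.

Start from $(X,0)$, write the required terms into $y_1,\dots,y_{d'}$, and read them out. Finally,
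$$MZ+u\,\varphi(AMZ)=M\big(Z+M^{-1}u\,\varphi(AMZ)\big).$$
So every invertible channel map can be moved past the later layers and absorbed into the readout. ∎

It now suffices to approximate one output row by terms. In the remaining proofs we take $d'=1$.

### B.2 Jacobians and multipliers

**Lemma 1.** *(i) Let $U\subseteq V$ and $S\subseteq\operatorname{End}(U)$ be subspaces. Among locally Lipschitz maps from an open subset of $U^k$ to $U$, the property that all partial derivatives lie in $S$ almost everywhere is preserved by mollification and by $L^1_{\mathrm{loc}}$ limits.*

*(ii) If $F$ is $C^1$ on an open ball $O\subset V^d$ and is an $L^1(O)$ limit of terms, then $\partial_jF(X)\in E(V)$ for all $X\in O$ and all $j$.*

*Proof.* The property in (i) says that the distributions $\lambda(\partial_j\psi)$ vanish for every linear functional $\lambda$ annihilating $S$. This is preserved by both operations.

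For (ii), replace each mixer in a term by its mollification. By (i) and the chain rule, the resulting map has partial derivatives in the algebra $E(V)$. These maps converge locally uniformly to the term. Apply (i) first to the term and then to $F$. ∎

Fix a compact set $K\subset V^d$, and let $\mathcal A$ be the closure of the terms in $C(K,V)$. It is closed under the mixers, and its values at $X$ fill out $U_X$.

A *multiplier* is a uniformly bounded family $B=(B_X)_{X\in K}$, with $B_X\in\operatorname{End}(U_X)$, such that $X\mapsto B_Xa(X)$ lies in $\mathcal A$ for all $a\in\mathcal A$. Multipliers form a unital algebra $\mathcal B$. Put $\mathcal B_X=\{B_X:B\in\mathcal B\}$.

A *scalar multiplier* is a bounded function $f:K\to\mathbb R$ with $f\mathcal A\subseteq\mathcal A$. Scalar multipliers form a uniformly closed unital algebra. In particular, $h\circ f$ is a scalar multiplier for every continuous $h$. Moreover, $f$ is continuous wherever some $a\in\mathcal A$ is nonzero, since there $f=\langle fa,a\rangle/\|a\|^2$.

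**Lemma 2.** *For $\varphi\in\Phi$, $X\in K$ and $0<\delta\le1$, there are smooth maps $\varphi_{X,\delta}:U_X^r\to U_X$ with the following properties.*

1. *As $\delta\to0$, $\varphi_{X,\delta}\to\varphi$ locally uniformly on $U_X^r$.*
2. *For every $b\in\mathcal A^r$, $j\in[r]$ and $\delta$, the family $B_X=\partial_j\varphi_{X,\delta}(b(X))$ is a multiplier.*

*Consequently, $E(U_X)\subseteq\mathcal B_X$.*

*Proof.* Choose $a_1,a_2,\ldots\in\mathcal A$ with dense span and $\sum_l\|a_l\|_\infty\le1$. Let $\eta$ be a smooth probability density supported in $[-1,1]$. Take independent random variables $t_{jl}$ with density $\eta$, and set
$$\xi=\Big(\sum_l t_{jl}a_l\Big)_{j\in[r]}\in\mathcal A^r,\qquad \varphi_{X,\delta}(y)=\mathbb E\,\varphi\big(y+\delta\xi(X)\big).$$
Finitely many of the $a_l(X)$ form a basis of $U_X$. Thus $\xi(X)$ is a sum of two independent bounded vectors, one of which has a smooth density on $U_X^r$. This gives smoothness, and property 1 follows from the continuity of $\varphi$.

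The norm of $B_X$ is bounded by the Lipschitz constant of $\varphi$ on a ball independent of $X$. Moving $y_j$ by $s\,a_l(X)$ has the same effect as moving $t_{jl}$ by $s/\delta$. Changing variables and differentiating at $s=0$ gives
$$B_Xa_l(X)=-\frac1\delta\,\mathbb E'\!\int\varphi\big(b(X)+\delta\xi(X)\big)\,\eta'(t_{jl})\,dt_{jl},$$
where $\mathbb E'$ averages over the other variables. The map $t\mapsto\varphi(b+\delta\xi)$ is continuous from a compact product of intervals into $\mathcal A$. Its integral against a finite signed measure therefore lies in $\mathcal A$. So $Ba_l\in\mathcal A$ for all $l$, and boundedness gives $B\mathcal A\subseteq\mathcal A$.

Finally, $b(X)$ ranges over $U_X^r$. Hence all partial derivatives of $\varphi_{X,\delta}$ lie in $\mathcal B_X$. Letting $\delta\to0$ and using Lemma 1(i) gives $E(U_X)\subseteq\mathcal B_X$. ∎

We use the following theorem of Formanek [16] and Razmyslov [17]. *For each $k\ge1$, there is a real polynomial $c$ in noncommuting variables, with zero constant term, whose values on real $k\times k$ matrices are all scalar matrices and are not all zero.*

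Such a polynomial vanishes on smaller matrices. Indeed, padding them with zeros gives a value that is a scalar matrix with a zero diagonal entry.

**Lemma 3 (Separation).** *Let $X\in K$. Suppose that $U_X$ is regular and that $k=\dim U_X$ is maximal over $K$. For every $Y\in K$, either $Y=TX$ for an isomorphism $T:U_X\to U_Y$, or there is a scalar multiplier $f$ with $f(X)=1$ and $f(Y)=0$.*

*Proof.* By Lemma 2, $\mathcal B_X=\operatorname{End}(U_X)$. The subspace
$$I=\{a(X):a\in\mathcal A,\ a(Y)=0\}$$
is invariant under $\mathcal B_X$, so it is $0$ or $U_X$.

If $I=0$, then $a(Y)\mapsto a(X)$ is a well-defined linear surjection $U_Y\to U_X$. It commutes with the mixers and sends $Y$ to $X$. Since $\dim U_Y\le k$, it is bijective, and its inverse is the required isomorphism.

Suppose that $I=U_X$. Some $\varphi$ is not affine on $U_X^r$, so neither is $\varphi_{X,\delta}$ for small $\delta$. Choose $j,y,y'$ with
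$$\partial_j\varphi_{X,\delta}(y)\ne\partial_j\varphi_{X,\delta}(y').$$
Since $I=U_X$, there are $b,b'\in\mathcal A^r$ that vanish at $Y$ and take the values $y,y'$ at $X$. The two corresponding multipliers of Lemma 2 agree at $Y$ and differ at $X$. Therefore
$$\{B_X:B\in\mathcal B,\ B_Y=0\}$$
is a nonzero two-sided ideal of $\operatorname{End}(U_X)$. That algebra is simple, so the ideal is all of it.

Let $c$ be a central polynomial for size $k$. We can now choose multipliers $B^1,\dots,B^s$ that vanish at $Y$ and satisfy $c(B^1_X,\dots,B^s_X)\ne0$. The multiplier $c(B^1,\dots,B^s)$ is scalar at points where the subspace has dimension $k$. It is zero at all other points, and at $Y$. After normalization, it is the required $f$. ∎

The last lemma will also be used in Appendix C, so we state it for a general space of functions. Scalar multipliers are defined as before.

**Lemma 4 (Localization).** *Let $M$ be a compact metric space, and let $\mathcal A$ be a closed subspace of $C(M,\mathbb R^k)$ with common zero set $M_0$. Suppose that $F\in C(M,\mathbb R^k)$ vanishes on $M_0$ and $F\notin\mathcal A$. Then there is a closed set $S\supseteq M_0$ such that $F$ is not uniformly approximable by $\mathcal A$ on $S$, and every scalar multiplier is constant on $S\setminus M_0$.*

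*Proof.* Put $\Delta(S)=\inf_{a\in\mathcal A}\sup_S\|F-a\|$ and $\Delta=\Delta(M)>0$. Consider the closed sets $S\supseteq M_0$ with $\Delta(S)=\Delta$. The intersection of a chain of such sets is again one: for each $a$, the compact sets $\{z\in S:\|F(z)-a(z)\|\ge\Delta\}$ are nonempty and nested. By Zorn's lemma, there is a minimal such set $S$.

Suppose that a scalar multiplier $f$ is not constant on $S\setminus M_0$. Normalize it to have infimum $0$ and supremum $1$ there. Since $f$ is continuous off $M_0$, the sets
$$S_1=M_0\cup\{z\in S:f(z)\le2/3\},\qquad S_2=M_0\cup\{z\in S:f(z)\ge1/3\}$$
are closed proper subsets of $S$. By minimality, there are $a_1,a_2\in\mathcal A$ and $\Delta'<\Delta$ with $\|F-a_i\|\le\Delta'$ on $S_i$.

Take a continuous $h:\mathbb R\to[0,1]$ equal to $1$ below $1/3$ and to $0$ above $2/3$. Then $h(f)a_1+(1-h(f))a_2$ belongs to $\mathcal A$ and is within $\Delta'$ of $F$ on $S$. This contradicts $\Delta(S)=\Delta$. ∎

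### B.3 Proof of Theorem 2

The pairs $(a(X),a(Y))$, for terms $a$, form a finite-dimensional and hence closed subspace. Thus (a) implies (b). By (2), (b) implies (c).

Assume (c). The sets $K_k=\{X\in K:\dim U_X\le k\}$ are compact, because linear independence of values of terms is an open condition. We show by induction on $k$ that $F$ is uniformly approximable on $K_k$. On $K_0$, we have $F=0$.

Suppose that the claim holds for $k-1$ and fails for $k$. Apply Lemma 4 to the closure of the terms on $M=K_k$, whose common zero set is $K_0$. By the induction hypothesis, the resulting set $S$ is not contained in $K_{k-1}$. So it contains a point $X$ with $\dim U_X=k$.

By Lemma 3, applied on $K_k$, every $Y\in S\setminus K_0$ equals $TX$ for an isomorphism $T$. Choose a term $a$ with $a(X)=F(X)$. Then
$$a(Y)=Ta(X)=TF(X)=F(Y).$$
Both maps vanish on $K_0$. Hence $a=F$ on $S$, a contradiction. Taking $k=n$ and applying Proposition 1 proves (a). ∎

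### B.4 Proof of Theorem 1

Every network commutes with each $T\in\Gamma$. Passing to $L^p$ limits on $K\cup TK$, for balls $K$, shows that every approximable map does too. This holds for any architecture.

**Step 1. Proof of (ii).** Assume (C1)–(C3), and let $F$ be continuous and $\Gamma$-equivariant. The set $\Omega=\{X:U_X=V\}$ is open and has full measure. Given a compact set $K$ and $\varepsilon>0$, choose a compact $K'\subseteq K\cap\Omega$ with $\|F\|_{L^p(K\setminus K')}<\varepsilon$. Theorem 2 applies on $K'$. It remains to control the approximant on the rest of $K$.

Let $\Sigma=K\cap\Gamma K'$. By compactness, there are terms $b_1,\dots,b_s$ whose values span $V$ at every $X\in K'$. The matrix with columns $b_l(X)$ has a right inverse that is bounded uniformly on $K'$. If $X\in K'$, $T\in\Gamma$ and $TX\in K$, then the vectors $Tb_l(X)=b_l(TX)$ are uniformly bounded. Hence $\|T\|\le C$ for a constant $C$ depending only on $K$, $K'$ and the $b_l$.

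By Theorem 2, choose a term $a$ within $\varepsilon/C$ of $F$ on $K'$. Equivariance gives
$$\|a-F\|\le\varepsilon\quad\text{on }\Sigma. \tag{4}$$

Now work with multipliers on $K$. Let $Y\in(K\cap\Omega)\setminus\Sigma$. For each $X\in K'$, Lemma 3 gives a scalar multiplier equal to $1$ at $X$ and $0$ at $Y$. These multipliers are continuous on $K\cap\Omega$. By compactness, a finite sum of their squares is at least $1/4$ on $K'$ and vanishes at $Y$. Composing it with a continuous function gives a scalar multiplier $\chi_Y:K\to[0,1]$ that equals $1$ on $K'$ and vanishes near $Y$.

Countably many of these neighborhoods cover $(K\cap\Omega)\setminus\Sigma$. Finite products of the corresponding $\chi_Y$ give a decreasing sequence of scalar multipliers $\chi_l:K\to[0,1]$. They equal $1$ on $K'$ and tend to $0$ on $(K\cap\Omega)\setminus\Sigma$. Each $\chi_la$ lies in $\mathcal A$, and pointwise
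$$\|\chi_la-F\|\le\chi_l\|a-F\|+(1-\chi_l)\|F\|.$$
By (4) and dominated convergence,
$$\limsup_{l\to\infty}\|\chi_la-F\|_{L^p(K)}\le\varepsilon|K|^{1/p}+\varepsilon .$$
This proves (ii). It also proves sufficiency in (i), since under (C4) every $G$-equivariant map is $\Gamma$-equivariant.

For necessity, assume the $G$-UAP and use a $G$-invariant inner product on $V$.

**Step 2. Necessity of (C1) and (C2).** The map $F(X)=\|x_1\|^2x_1$ is $G$-equivariant and not affine. If all mixers were affine, all terms and their limits would be affine. This proves (C1).

By Lemma 1(ii), $\|x\|^2\mathrm{Id}+2x\langle x,\cdot\rangle\in E(V)$ for all $x$. So $E(V)$ contains every $x\langle x,\cdot\rangle$. Multiplying two of these gives $x\langle y,\cdot\rangle$ whenever $\langle x,y\rangle\ne0$. These operators span $\operatorname{End}(V)$, which proves (C2).

**Step 3. Necessity of (C3).** This is automatic when $d\ge n$, so let $G$ be finite. For each map $P:V^d\to V$ that is a monomial times a basis vector, put
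$$\bar P(X)=\sum_{T\in G}T^{-1}P(TX).$$
These countably many maps are equivariant, hence approximable. Taking almost everywhere convergent subsequences shows that, for almost every $X$, all the $\bar P(X)$ lie in $U_X$.

Almost every $X$ has trivial stabilizer in $G$. At such a point, polynomial interpolation on its orbit shows that the $\bar P(X)$ span $V$. Thus $U_X=V$ almost everywhere.

**Step 4. Necessity of (C4).** Suppose that $T\in\Gamma\setminus G$. Choose $X_0$ with nonzero first row and $TX_0\notin GX_0$. For finite $G$, this means avoiding finitely many proper subspaces. For $d\ge n$, take the first $n$ rows to be a basis.

The map $F(X)=\operatorname{dist}(X,GX_0)\,x_1$ is continuous and $G$-equivariant. It vanishes at $X_0$ but not at $TX_0$. So it does not commute with $T$ and is not approximable, a contradiction. ∎

## C Proofs for the applications

### C.1 Proof of Theorem 3

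Here "term" means a term of $\{\varphi,\mathbf 1\}$. Regard a term $a$ as a real function of pairs $z=(X,i)$, with $a(z)=a(X)_i$. Write $z\sim z'$ if all terms agree at $z$ and $z'$. The *neighbors* of $(X,i)$ are the pairs $(X,j)$ with $j\in\mathcal N(i)$. Call $z$ *active* if some term is not constant on its neighbors.

Given terms $Y=(y^1,\dots,y^m)$ and $v$, define
$$\psi_z(q)=\frac{\sum_{z'}\kappa(q,Y(z'))\,v(z')}{\sum_{z'}\kappa(q,Y(z'))},\qquad q\in\mathbb R^m,$$
where $z'$ runs over the neighbors of $z$. Then $\varphi(Q,Y,v)(z)=\psi_z(Q(z))$. Each $\psi_z$ is bounded, being a weighted average of fixed values.

**Step 1. Flat pairs.** For each term $a$, there is an affine function $\ell_a$ with $a(X,i)=\ell_a([X]_i)$ at all flat pairs. This follows by induction on terms. The neighbors of a flat pair are flat and carry the same token, so attention returns its value argument there. In particular, two flat pairs are equivalent exactly when they carry the same token.

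Restrictions of affine functions form a finite-dimensional space, so this property passes to uniform limits. Hence condition 2 is necessary. Condition 1 is clearly necessary.

**Step 2. If $z$ is active, then $Y$ and $v$ can be chosen so that $\psi_z$ is not constant.** Since $\kappa$ is not a product kernel, there are $q,q'$ for which $\log\kappa(q,\cdot)-\log\kappa(q',\cdot)$ is not constant. Both functions are locally Lipschitz. So at some point $b$ both are differentiable and their difference has gradient $\gamma\ne0$.

Let $v$ be a term that is not constant on the neighbors of $z$, and take $Y=b+t\gamma v$. At $t=0$ the attention weights are uniform, so $\psi_z(q)=\psi_z(q')$. Moreover,
$$\frac{d}{dt}\Big|_{t=0}\big(\psi_z(q)-\psi_z(q')\big)=\|\gamma\|^2\operatorname{Var}(v)>0,$$
where the variance is taken uniformly over the neighbors. Any small $t\ne0$ works.

**Step 3. Every non-flat pair is active.** For $z=(X,i)$, use induction on the distance from $i$ to the nearest position carrying a different token. At distance one, a row of $X$ is non-constant on the neighbors.

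Otherwise, the next pair $z'$ on a shortest path is active by induction. By Step 2, there are $Y,v$ and constant queries $q,q'$ such that the term
$$a=\varphi(q,Y,v)-\varphi(q',Y,v)$$
is nonzero at $z'$. If $z$ were not active, $v$ would be constant on its neighbors, giving $a(z)=0$. But $z$ and $z'$ are both neighbors of $z$, so $a$ would show that $z$ is active.

**Step 4. Approximation.** Let $\mathcal A$ be the closure of the terms in $C(K\times[n])$. We claim:

> $(\ast)$ A continuous function on $K\times[n]$ belongs to $\mathcal A$ if it is constant on equivalence classes and equals an affine function of the token on flat pairs.

Fix terms $Y,v$, and let $\tilde\psi_z$ be the convolution of $\psi_z$ with a fixed smooth compactly supported density. For $Q\in\mathcal A^m$, the function $z\mapsto\tilde\psi_z(Q(z))$ lies in $\mathcal A$, because it is an average over constant shifts of $Q$.

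Perturb the $l$-th component of $Q$ by $ta$, with $a\in\mathcal A$, and differentiate at $t=0$. The difference quotients converge uniformly, since $\partial_l\tilde\psi_z(q)$ is jointly continuous. Thus
$$f_Q(z)=\partial_l\tilde\psi_z(Q(z))$$
is a scalar multiplier of $\mathcal A$.

Let $z$ be non-flat and $z'\not\sim z$. By Steps 2 and 3, with a narrow enough density, we can make $\tilde\psi_z$ bounded and non-constant, hence non-affine. So $\partial_l\tilde\psi_z(q)\ne\partial_l\tilde\psi_z(q')$ for some $l,q,q'$. Since constants are terms, some term $e$ satisfies $e(z)=1$ and $e(z')=0$. Take $Q=q$ and $Q'=q+(q'-q)e$. Then $f_Q-f_{Q'}$ vanishes at $z'$ but not at $z$.

Consequently, a set on which all scalar multipliers are constant either lies in one equivalence class or consists of flat pairs. On such a set, the function in $(\ast)$ agrees with a constant term or an affine term. Lemma 4, with $M_0=\emptyset$, proves $(\ast)$.

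**Step 5. Full transformers are constant on equivalence classes.** Apply $(\ast)$ to a two-point set $\{X,X'\}$. Since the mask is rooted, all flat pairs of one sequence carry the token at its root. So the flat pairs of $\{X,X'\}\times[n]$ carry at most two different tokens, and any values at these tokens can be matched by an affine function.

By $(\ast)$ and finite dimensionality, the restrictions of terms to $\{X,X'\}\times[n]$ are therefore exactly the functions constant on equivalence classes. This space is closed under attention, because the terms are. It is also closed under every token-wise map. Hence it contains the restriction of each output row of a full transformer.

If $F$ satisfies condition 1, it is thus constant on equivalence classes. With condition 2, $(\ast)$ and Proposition 1 give the approximation.

Finally, for a causal mask and a fixed first token, all flat pairs carry that token and are equivalent. Condition 1 then makes $F$ constant on them, which gives condition 2. ∎

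### C.2 Proof of Corollaries 1 and 2

*Corollary 1.* Let $\kappa$ be a non-product kernel. Necessity follows from equivariance and Step 1 above.

Constant keys give uniform attention, so full transformers compute $\frac1n\sum_jh([X]_j)$ for every continuous $h$. By Step 5, equivalent pairs have the same token and the same multiset of tokens. They are therefore related by a permutation, and every equivariant map is constant on equivalence classes. Only constant sequences have flat pairs, so $(\ast)$ gives sufficiency.

For a product kernel, the weights in (3) do not depend on $i$. Hence $\varphi$ takes values in $\mathbb R\mathbf 1$. This line is invariant under $E(V)$, and (C2) fails. ∎

*Corollary 2.* Again, only constant sequences have flat pairs. By $(\ast)$, the entrywise powers of the first row $x$ are uniform limits of terms on any compact set containing no constant sequence. This gives (C1). The powers span $V$ when $x$ has distinct entries, which gives (C3).

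By Lemma 1(ii) applied to the entrywise square, $E(V)$ contains the diagonal matrices. It also contains the averaging matrix $D$ of the mask, which is the value at constant keys of the continuous derivative $\partial_v\varphi$. Thus it contains the matrix unit of every arrow. Strong connectivity gives (C2).

Let $T\in\Gamma$. Since $T\mathbf 1=\mathbf 1$, it maps non-constant vectors to non-constant vectors. By the first paragraph, it commutes with the entrywise square on those vectors, and by continuity on all vectors. So $T$ is an automorphism of the algebra $\mathbb R^n$, that is, a permutation. It commutes with $v\mapsto\varphi(0,0,v)=Dv$, so it preserves the mask. Conversely, every automorphism of the mask lies in $\Gamma$. Apply Theorem 1. ∎

### C.3 Proof of Corollaries 3 and 4

*Corollary 3(i).* The closed subspaces are those containing $\mathbf 1$. Each such $U$ is regular: the mixer is cubic, and its derivatives $\partial_v\varphi=q\langle y,\cdot\rangle$ span $\operatorname{End}(U)$. The isomorphisms are exactly the isometries fixing $\mathbf 1$, and each extends to an element of $\Gamma$.

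Let $F$ be $\Gamma$-equivariant. The map equal to $\mathrm{Id}$ on $U_X$ and $-\mathrm{Id}$ on $U_X^\perp$ lies in $\Gamma$ and fixes $X$. It therefore fixes $F(X)$, so $F(X)\in U_X$. Theorem 2 applies on every compact set. The converse holds because all networks are $\Gamma$-equivariant. ∎

*Corollary 3(ii).* Let $\zeta=e^{\sqrt{-1}\,\theta}$ and $s=\sum_{j=1}^n\zeta^{-j}$. The hypothesis gives $s\ne0$. With $y=v=\mathbf 1$, the two mixers multiply $q$ entrywise by the real and imaginary parts of $(s\zeta^i)_{i\in[n]}$. These entries are distinct, so the two diagonal matrices generate all diagonal matrices as a unital algebra.

Every closed subspace contains $\mathbf 1$ and therefore equals $V$. In particular, each vector is the value of a term at $X=0$, and (2) gives $\Gamma=\{\mathrm{Id}\}$.

The algebra $E(V)$ contains the diagonal matrices, as well as $(\cos\theta(i-j))_{ij}$ and $(\sin\theta(i-j))_{ij}$. The last two matrices have no common zero entry, so $E(V)=\operatorname{End}(V)$. The mixers are cubic, hence $V$ is regular. Apply Theorem 2. ∎

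*Corollary 4.* Here $\Gamma=\operatorname{Aut}(V)$, and (C1) holds. Every semisimple Lie algebra is generated by two elements [29], so analyticity gives (C3).

The algebra $E(V)$ is generated by the identity and the maps $\operatorname{ad}x$. Its invariant subspaces are ideals, so it is irreducible. It commutes with some $J$ satisfying $J^2=-\mathrm{Id}$ exactly when $V$ is a complex Lie algebra. If $V$ is not complex, (C2) holds and Theorem 1(ii) applies.

If $V$ is complex, let $\beta$ be its real Killing form. The map $F(X)=\beta(x_1,x_1)\,x_1$ is equivariant. At $x_1\ne0$, its derivative differs from a real scalar by an operator of real rank one. Complex-linear operators have even real rank, so this derivative is not in $E(V)$. By Lemma 1(ii), $F$ is not approximable. ∎
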